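# Noise and Mesh Limits of Free-Energy Learning from Trajectories: A Loss of Half a Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the force $F'$ in $u_t=a\Delta u-F'(u)$ can be inferred from states observed with error $\delta$. The domain is a torus or a periodic grid of width $h$, the coefficient $a$ is known, and initial states in $[-1,1]$ may be chosen freely. Near every nonconstant $C^5$ energy with $F'(\pm1)=0$, we construct an energy of bounded curvature whose force differs by $c\min\{\delta^{2/3},\delta/h\}$. On a fixed time interval, the two flows nevertheless stay within $\delta$ of each other for every initial state. Thus no design of experiments can beat this rate. We prove a matching stability estimate, up to a factor $\log^2(1/\delta)$, when $h\log(1/\delta)$ is small and the sampling interval is of order $\log^{-2}(1/\delta)$. It uses the exponential time differencing residual on locally stationary states. For forces bounded in $C^k$, the exponent is $2k/(2k+1)$. The proofs rest on an averaging estimate that is uniform over all trajectories and on an Abel inversion that is uniform in the mesh.

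**Key words.** free-energy learning; exponential time differencing; optimal stability; van der Corput estimate; Abel equation.

**AMS subject classifications.** 35R30, 35K57, 65M32, 62C20.

## 1. Introduction

Suppose that pairs of states, a time $\Delta t$ apart, have been recorded from the gradient flow

$$u_t=a\Delta_hu-F'(u),\tag{1.1}$$

and that the free-energy density $F$ is to be recovered. Hu, Ji, and Li [8] fit a density $F_\theta$ to such pairs through one step of exponential time differencing (ETD). Let $\delta$ bound the residual and the observation error, and let $\rho_{\rm data}$ be the fill distance of the observed values. On a uniform grid in dimension $d$, their Corollary 2.3 gives

$$\|F_\theta'-F'\|_\infty\lesssim h^{-d/2}\max\{\Delta t^{-1},h^{-2}\}\,(\delta+\Delta t^2)+\rho_{\rm data}.\tag{1.2}$$

Their rollout estimate is then linear in this force error [8, Theorem 5.3]. They point out that a mesh-uniform version of (1.2) would need further assumptions on the sampling or regularization.

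Estimate (1.2) amplifies noise by at least $h^{-2-d/2}$. Even without its mesh factors, it would give $\delta/\Delta t+\Delta t$, which is at best of order $\delta^{1/2}$. We determine how much of this loss is caused by the equation itself.

Recovery of a semilinear term is a classical inverse problem. Stability from boundary measurements is studied in [5, 12], and reconstruction from a final state in [10]. Ni and Lai [15] prove uniqueness for phase-field potentials from snapshots. Castre and Nickl [2] differentiate the solution with respect to the reaction term and sketch an approach to stability. Recent phase-field work proves stability for finite-dimensional families of potentials [9, 14]. To our knowledge, neither the optimal exponent over all initial states nor the optimal dependence on the mesh was known.

Our lower bound belongs to the theory of sublevel sets and oscillatory integrals [1, 16]. Uniform sublevel estimates for differential inequalities such as $\Delta u\ge1$ fail without further control of $u$; see [1, 7, 17]. Here parabolic smoothing supplies that control, with a singularity at $t=0$ that we show is integrable. Smoothing of a nonlinearity by averaging along a path is also the basis of regularization by noise [3], and homogenization of reactions oscillating in $u$ is treated in [4].

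Our upper bound adapts the Abel inversion that recovers a potential from periods of oscillation [13, §12]. The same inversion underlies inverse bifurcation theory [11]. We apply it to noisy parabolic data on a lattice, where stationary profiles have no explicit first integral.

The mechanism is as follows. A change of the force on a window of values of width $\eta$ acts only where the solution lies in that window. Away from zeros of $F'$, a constant state leaves the window in time $O(\eta)$. A stationary profile with an extremum in the window stays there over a length $\sqrt\eta$, and on a grid over at least one cell. We prove that no trajectory produces a larger signal than $\sqrt\eta+h$, and that this signal can be inverted. Up to logarithms, and under the restrictions below,

$$\boxed{\text{best possible force error}\ \asymp\ \min\{\delta^{2/3},\ \delta/h\}.}$$

**Main contributions.** All energies have bounded curvature and satisfy $F'(\pm1)=0$.

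- Near any nonconstant $C^5$ energy, the boxed rate is a lower bound for all initial states, all sampling times in $[0,T]$, and any number of experiments (Theorem 5.1(a)).
- On locally stationary states, a windowed ETD residual controls the energy error in $C^{1/2}$ and $h$ times the force error. The bound is linear and mesh-uniform, with an exponentially small remainder in place of the freezing defect. It requires small $\Delta t$, $h^2\le a\Delta t$, and on a grid one $C^4$ energy (Theorem 4.3). It gives the boxed rate up to logarithms when $h\log(1/\delta)$ is small (Theorem 5.1(b)).
- In the continuum, consider perturbations of a $C^5$ energy whose force is supported in an interval free of zeros of $F'$. The distance between the flows is then equivalent, up to logarithms, to the $C^{1/2}$ distance between the energies (Corollary 5.3).

The lower bound applies to any data. The upper bounds use designed initial states, whereas (1.2) does not require them.

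**Organization of the paper.** Section 2 fixes the setting. Section 3 proves the averaging estimate, and Section 4 proves the residual estimate. Section 5 derives the optimal rates. Section 6 lists what remains open.

## 2. Spatial discretization and admissible energies

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ and $a,T>0$. For $h=2\pi/N\le1$, let $\Delta_h$ be the standard second-order Laplacian and $D_i$ the forward difference in direction $i$. Let $\mu$ give mass $h^d$ to each node. We also allow $h=0$, when these symbols denote $\Delta$, $\partial_i$, and Lebesgue measure. The norm of $L^2(\Omega,\mu)$ is $\|\cdot\|_h$.

The same notation is used on a line. There an *interval* means the nodes of an interval, and $\operatorname{Var}$ is total variation along it. A *state* is a grid function, or a continuous function if $h=0$, with values in $[-1,1]$.

Fix $L>0$. An energy $F\in C^2([-1,1])$ is *admissible* if

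$$F'(\pm1)=0,\qquad \|F''\|_\infty\le L.$$

The endpoint condition is the one built into the constrained network of [8]. By the maximum principle, the flow $S_t^F$ of (1.1) maps states to states.

With $\mathcal L_h=-a\Delta_h$ and $\varphi_1(z)=(1-e^{-z})/z$, set

$$B_t=\int_0^te^{-s\mathcal L_h}\,ds=t\varphi_1(t\mathcal L_h),\qquad B=B_{\Delta t}.$$

The ETD1 predictor of [8] is

$$\Phi^Fv=e^{-\Delta t\mathcal L_h}v-BF'(v).$$

For two admissible energies $F$ and $\widetilde F$, we write $G=\widetilde F-F$, normalized by $G(-1)=0$, and $g=G'$. Define

$$[G]_{1/2}=\sup_{z\ne z'}\frac{|G(z)-G(z')|}{|z-z'|^{1/2}},\qquad \mathfrak D(\widetilde F,F)=\sup_{v}\sup_{0\le t\le T}\|S_t^{\widetilde F}v-S_t^Fv\|_\infty,$$

where $v$ ranges over all states. Constants $c,C$ never depend on $h$, $\delta$, or the initial state.

## 3. Averaging along arbitrary trajectories

### 3.1. Smoothing and a one-dimensional estimate

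The kernel of $e^{-t\mathcal L_h}$ on the whole lattice, or the whole space, is $P_t(x)=\prod_ip_t(x_i)$. The factor $p_t$ is a Gaussian for $h=0$. Otherwise it is given by modified Bessel functions:

$$p_t(jh)=h^{-1}e^{-2at/h^2}I_{|j|}(2at/h^2).$$

In both cases it is positive, has mass one, and decreases in $|x|$. Fourier inversion gives $p_t(0)\le Ct^{-1/2}$. Since $\|Dp_t\|_{L^1}=2p_t(0)$, the semigroup property yields

$$\|D_iP_t\|_{L^1}\le Ct^{-1/2},\qquad \|\partial_tP_t\|_{L^1}\le Ct^{-1}.\tag{3.1}$$

**Lemma 3.1 (Uniform smoothing).** *Let $F\in C^5$ be admissible and $u(s)=S_s^Fv$. For $0<s\le T$,*

$$\|D^\alpha u\|_\infty\le Cs^{-|\alpha|/2}\quad(|\alpha|\le5),\qquad \|D_i^3u_t\|_\infty\le Cs^{-5/2},\qquad \|u_{tt}\|_\infty\le Cs^{-2}.$$

*Proof.* Suppose the first bound holds up to order $n-1\le4$. We have

$$D_i[F'(u)]=D_iu\int_0^1F''\big((1-\vartheta)u+\vartheta u(\cdot+he_i)\big)\,d\vartheta .$$

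The argument of $F''$ satisfies the same bounds as $u$. Iterating this identity with the Leibniz rule gives $\|D^\beta F'(u)\|_\infty\le Cs^{-|\beta|/2}$ for $|\beta|\le n-1$.

Now write

$$u(s)=P_{s/2}*u(s/2)-\int_{s/2}^sP_{s-t}*F'(u(t))\,dt.$$

Place one difference on the kernels and $n-1$ on the other factors. Then (3.1) proves the bound of order $n$. The remaining bounds follow from (1.1) and $u_{tt}=a\Delta_hu_t-F''(u)u_t$. ∎

For a nonzero $g\in C^1([-1,1])$ vanishing at $-1$, with primitive $G(z)=\int_{-1}^zg$, put

$$\mathcal N_h(G)=\|G\|_\infty^{1/2}\|g\|_\infty^{1/2}+h\|g'\|_{L^1},\qquad \rho=\big(\|G\|_\infty/\|g\|_\infty\big)^{1/2}\le\sqrt2.$$

Note that $\rho\|g\|_\infty=\|G\|_\infty/\rho\le\mathcal N_h(G)$. The next lemma is van der Corput's argument [16, Chapter VIII], with $g$ in place of an exponential.

**Lemma 3.2 (Convex profiles).** *Let $U$ take values in $[-1,1]$. Suppose that $\Delta_hU\ge c_0>0$ on an interval $I$, or that $\Delta_hU\le-c_0$ on $I$. For every weight $W$,*

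$$\Big|\int_IW\,g(U)\,d\mu\Big|\le C(c_0)\,\mathcal N_h(G)\big(\sup_I|W|+\operatorname{Var}_IW\big).$$

*Proof.* By summation by parts, it suffices to treat $W=1$ on every subinterval. Let $\bar U$ be $U$ if $h=0$, and its piecewise linear interpolant otherwise. Then $\bar U'$ is monotone. The set $\{|\bar U'|\le\rho\}$ has length at most $2\rho/c_0+h$, so it contributes at most $(2\rho/c_0+h)\|g\|_\infty$ to $\int g(\bar U)\,dx$.

The complement consists of at most two intervals. On each of them, $g(\bar U)=(G(\bar U))'/\bar U'$, and $1/\bar U'$ is monotone with modulus at most $1/\rho$. Each therefore contributes at most $C\|G\|_\infty/\rho$.

Finally, $\bar U$ has at most two monotone pieces, so $\operatorname{Var}g(\bar U)\le2\|g'\|_{L^1}$. Hence the nodal sum differs from the integral by at most $3h\|g'\|_{L^1}$. ∎

### 3.2. The averaging estimate

**Theorem 3.3 (Gain of half a derivative for all initial states).** *Let $F\in C^5$ and $\widetilde F=F+G$ be admissible. Suppose that $g=G'$ vanishes outside a compact interval $J$ on which $F'\ne0$. Then*

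$$\boxed{\mathfrak D(\widetilde F,F)\le C\Big(\|G\|_\infty^{1/2}\|G'\|_\infty^{1/2}+h\|G''\|_{L^1}\Big).}\tag{3.2}$$

*The constant depends only on $a,d,T,L,\|F'\|_{C^4}$, and $\min_J|F'|$. In particular, it is independent of the period.*

*Proof.* Let $u(t)=S_t^Fv$ and $w(t)=S_t^{\widetilde F}v-u(t)$. Then

$$w_t+\mathcal L_hw=-\big[\widetilde F'(u+w)-\widetilde F'(u)\big]-g(u).$$

Gronwall's inequality gives $\|w(t)\|_\infty\le e^{LT}\sup_{t\le T}\|\mathcal I_g(t)\|_\infty$, where

$$\mathcal I_g(t,x)=\int_0^t\!\!\int P_{t-s}(x-y)\,g(u(s,y))\,d\mu(y)\,ds.$$

We prove that every $g\in C^1$ vanishing outside $J$ satisfies

$$|\mathcal I_g(t,x)|\le C\mathcal N_h(G).\tag{3.3}$$

*Step 1: a partition of space-time.* Let $V_0=u_t$. For $1\le i\le d$, let $V_i$ be $-a$ times the centered second difference of $u$ in direction $i$. The equation says that $\sum_{i=0}^dV_i=-F'(u)$. Define $\nu>0$ by $\min_J|F'|=2(d+1)\nu$. Wherever $u\in J$, at least one $|V_i|$ is at least $2\nu$.

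Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $[-\nu,\nu]$ and $1$ outside $(-2\nu,2\nu)$. Put

$$\kappa_i=\zeta(V_i)\prod_{0\le j<i}\big(1-\zeta(V_j)\big).$$

Then $g(u)=\sum_{i=0}^d\kappa_ig(u)$. We estimate the contribution of each term to $\mathcal I_g$.

*Step 2: the term $i=0$.* Times $s<\rho$ and $s>t-\rho$ contribute at most $2\rho\|g\|_\infty$. At the remaining times, write

$$\kappa_0g(u)=\frac{\zeta(u_t)}{u_t}\,\partial_s[G(u)].$$

The function $\zeta(z)/z$ and its derivative are bounded. Integrate by parts in $s$, using (3.1) and Lemma 3.1. The result is at most

$$C\|G\|_\infty\Big(1+\int_\rho^{t-\rho}\big[(t-s)^{-1}+s^{-2}\big]\,ds\Big)\le C\|G\|_\infty/\rho.$$

*Step 3: the terms $i\ge1$ on a short segment.* Fix $s$ and a line in direction $i$. Divide the line into half-open segments of length $\ell=c\,s^{5/6}$.

On a segment $I$, write $V_j=Q_j+Z_j$ for $0\le j\le d$. Here $Q_j$ is the quadratic Taylor polynomial at the left endpoint if $h=0$. If $h>0$, it interpolates $V_j$ at the first three nodes, or at all nodes if there are fewer. Lemma 3.1 gives $|D_i^3V_j|\le Cs^{-5/2}$. Summing this bound three times, we obtain, for small $c$,

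$$\sup_I|Z_j|+\operatorname{Var}_IZ_j\le C\ell^3s^{-5/2}\le\nu/4.$$

Let $\bar Q_j$ be the truncation of $Q_j$ to $[-3\nu,3\nu]$. Then $\zeta(V_j)=\zeta(\bar Q_j+Z_j)$ and $\operatorname{Var}_I\bar Q_j\le12\nu$. Consequently, $\operatorname{Var}_I\kappa_i\le C$.

Moreover, $\kappa_i$ vanishes on $I$ outside $\{|Q_i|\ge3\nu/4\}$. This set consists of at most three intervals. On each of them, $V_i$ has constant sign and $|V_i|\ge\nu/2$. Apply Lemma 3.2 with $W=p\kappa_i$, where $p=p_{t-s}(x_i-\cdot)$ has at most two monotone pieces. This gives

$$\Big|\int_Ip\,\kappa_i\,g(u)\,d\mu\Big|\le C\mathcal N_h(G)\sup_Ip.$$

*Step 4: summation.* We claim that

$$\sum_I\sup_Ip\le C\big(p_{t-s}(0)+\ell^{-1}\big).$$

If $\ell<h$, the sum equals $1/h\le1/\ell$. If $\ell\ge h$, every segment has measure at least $\ell/2$. Except for the three segments nearest $x_i$, we may then bound $\sup_Ip$ by the average of $p$ over the adjacent segment closer to $x_i$. This proves the claim.

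The transverse factors of $P_{t-s}$ have mass one. The terms $i\ge1$ therefore contribute at most

$$C\mathcal N_h(G)\int_0^t\big[(t-s)^{-1/2}+s^{-5/6}\big]\,ds\le C\mathcal N_h(G).$$

This proves (3.3), and hence the theorem. ∎

## 4. From the ETD residual to the energy error

### 4.1. Locally stationary states

Set

$$\Lambda=L/a,\qquad R=\min\{1/2,(64\Lambda)^{-1/2}\},$$

and assume $h\le R/8$. An *arc* of $F$ is a function $\phi$ on the interval $[-3R,3R]$, with values in $[-1,1]$, such that $a\Delta_h\phi=F'(\phi)$ at interior points. Arcs have uniformly bounded first and second differences.

Fix a smooth cutoff with values in $[0,1]$ that equals $1$ for $|x|\le9R/4$ and $0$ for $|x|\ge11R/4$. The *probe* associated with $\phi$ is the state $v(x)$ obtained by multiplying $\phi(x_1)$ by this cutoff.

We measure residuals through a window:

$$\gamma=(a\Delta t)^{-1/2},\qquad \varrho(x)=e^{\gamma(|x_1|-R)_+}\quad(|x_1|\le\pi),\qquad \|w\|_*=\|w/\varrho\|_h\le\|w\|_h.$$

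Choose $X\in\{S^F_{\Delta t},\Phi^F\}$ and $\widetilde X\in\{S^{\widetilde F}_{\Delta t},\Phi^{\widetilde F}\}$; any of the four combinations is allowed. Define

$$\mathcal R=\sup_{v\text{ a probe of }F}\|\widetilde Xv-Xv\|_*,\qquad \epsilon=\frac{\mathcal R}{\Delta t}+e^{-\gamma R}.\tag{4.1}$$

When one map is an ETD1 predictor and the other is an exact flow, $\mathcal R$ is a windowed version of the response residual in [8].

### 4.2. From the residual to moments of the force error

Let $\mathcal M(z)=z/(e^z-1)$. As in [8, Lemma 3.1],

$$B^{-1}=\mathcal L_h+\Delta t^{-1}\mathcal M(\Delta t\mathcal L_h).\tag{4.2}$$

**Lemma 4.1 (Weighted response bounds).** *Assume $\gamma\ge1$ and $h\gamma\le1$. On functions of $x_1$, the operators*

$$e^{-t\mathcal L_h},\qquad B_tB^{-1}\quad(0\le t\le\Delta t),\qquad \mathcal M(\Delta t\mathcal L_h)$$

*are bounded in $\|\cdot\|_*$ by an absolute constant.*

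*Proof.* The symbol of $\Delta t\mathcal L_h$ is $\lambda^2$, where $\lambda(\xi)=\frac2{\gamma h}\sin\frac{h\xi}2$, or $\lambda(\xi)=\xi/\gamma$ if $h=0$. If $|\operatorname{Im}\xi|\le\gamma$, then $|\operatorname{Im}\lambda|\le2\sinh\frac12<\frac32$.

The zeros of $\varphi_1(\lambda^2)$ satisfy $|\operatorname{Im}\lambda|\ge\sqrt\pi>\frac32$. On the strip $|\operatorname{Im}\lambda|\le\frac32$, we therefore have

$$|\varphi_1(\lambda^2)|\ge\frac c{1+|\lambda|^2},\qquad |\vartheta\varphi_1(\vartheta\lambda^2)|\le\frac C{1+|\lambda|^2}\quad(0\le\vartheta\le1).$$

Thus all three symbols are holomorphic and uniformly bounded for $|\operatorname{Im}\xi|\le\gamma$.

By a contour shift and Plancherel's theorem, the operators are bounded on $L^2$ of the whole line with each of the weights $1$, $e^{2\gamma x}$, and $e^{-2\gamma x}$. Extend $\varrho$ to the line by its defining formula. Since

$$\varrho^2\asymp1+e^{-2\gamma R}\big(e^{2\gamma x}+e^{-2\gamma x}\big),$$

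the operators are bounded with weight $\varrho^2$. By duality, they are bounded with weight $\varrho^{-2}$. For periodic functions, the last norm is comparable to $\|\cdot\|_*$, because $\sum_n\varrho^{-2}(x+2\pi n)\le C\varrho^{-2}(x)$ for $|x|\le\pi$. ∎

**Lemma 4.2 (Moments along arcs).** *There is $t_0=t_0(a,L)>0$ with the following property. Let $\Delta t\le t_0$ and $h\le\min\{R/8,\sqrt{a\Delta t}\}$. For every arc $\phi$ of $F$ and every $\chi$ supported in $[-3R/4,3R/4]$,*

$$\Big|\int\chi\,g(\phi)\,d\mu\Big|\le C\epsilon\big(\|\chi\|_\infty+\|\Delta_h\chi\|_\infty\big).\tag{4.3}$$

*Proof.* Take $t_0\le\min\{1,1/a\}$, and let $v$ be the probe of $\phi$. For $E\in\{F,\widetilde F\}$, put $q_E=-\mathcal L_hv-E'(v)$. Then $\Phi^Ev-v=Bq_E$, and

$$S_t^Ev-v=B_tq_E-\int_0^te^{-(t-s)\mathcal L_h}\big[E'(S_s^Ev)-E'(v)\big]\,ds.$$

By Lemma 4.1, the quantity $K=\sup_{t\le\Delta t}\|S_t^Ev-v\|_*$ satisfies $K\le C\|Bq_E\|_*+CL\Delta t\,K$. For small $t_0$, the integral at $t=\Delta t$ thus has norm at most $\frac12\|Bq_E\|_*$. Hence both $\|S^E_{\Delta t}v-v\|_*$ and $\|\Phi^Ev-v\|_*$ lie between $\frac12\|Bq_E\|_*$ and $\frac32\|Bq_E\|_*$.

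The function $q_F$ is bounded and vanishes for $|x_1|\le2R$. Therefore $\|Bq_F\|_*\le C\Delta t\,e^{-\gamma R}$. Since $q_{\widetilde F}=q_F-g(v)$, we get

$$\mathcal R\ge\tfrac12\|Bg(v)\|_*-2\|Bq_F\|_*,$$

and so $\|Bg(v)\|_*\le C\Delta t\,\epsilon$.

Finally, apply (4.2) to $Bg(v)$, pair the result with $\chi$, and move $\mathcal L_h$ onto $\chi$. Both $\chi$ and $\mathcal L_h\chi$ are supported where $\varrho=1$. Lemma 4.1 now gives (4.3). ∎

### 4.3. Mesh-uniform inversion

**Theorem 4.3 (The residual controls the energy and the force).** *Let $F$ and $\widetilde F=F+G$ be admissible. If $h>0$, assume also that $F\in C^4$. There are $h_0,C>0$ such that, for $\Delta t\le t_0$ and $h\le\min\{h_0,\sqrt{a\Delta t}\}$,*

$$\boxed{[G]_{1/2}+h\|G'\|_\infty\le C\Big(\frac{\mathcal R}{\Delta t}+e^{-R/\sqrt{a\Delta t}}\Big).}\tag{4.4}$$

*The constants depend only on $a,d,L$ and, when $h>0$, on $\|F'\|_{C^3}$.*

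*Proof.* *Step 1: rescaling at a state value.* Fix $z_0\in[-1,1]$ and let $m=F'(z_0)$. If $m=0$, the constant $z_0$ is an arc, and (4.3) gives

$$|g(z_0)|\le C\epsilon.\tag{4.5}$$

If $m\ne0$, set

$$b(y)=\frac{F'(z_0+my/a)}m,\qquad \mathfrak g(y)=g(z_0+my/a),\qquad \Gamma(y)=\int_0^y\mathfrak g.$$

These functions are defined for $|y|\le1/\Lambda$, because $|m|\le L(1-|z_0|)$. We have $b(0)=1$ and $|b'|\le\Lambda$. Thus $\frac12\le b\le\frac32$ on $[-r_0,r_0]$, where $r_0=1/(2\Lambda)\ge32R^2$. If $F\in C^4$, then $\|b\|_{C^3}\le C$ uniformly in $z_0$.

Every solution of $\Delta_h\psi=b(\psi)$ with $|\psi|\le r_0$ on $[-3R,3R]$ gives an arc $z_0+m\psi/a$. Hence (4.3) applies to $\mathfrak g(\psi)$.

Put $r=R^2/32$. Let $H$ be the $C^{1/2}$ seminorm of $\Gamma$ on $[-r/2,r/2]$. Choose a smooth $\zeta$ equal to $1$ on $(-\infty,r/2]$ and to $0$ on $[r,\infty)$.

*Step 2: Abel inversion.* For $|z|\le r$, let $\psi_z$ solve the differential equation

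$$\psi_z''=b(\psi_z),\qquad \psi_z(0)=z,\qquad \psi_z'(0)=0.$$

It is even, and $x/2\le\psi_z'(x)\le3x/2$ on $[0,4R]$. In particular, $|\psi_z|\le r_0/2$ there, and $\zeta(\psi_z(x))=0$ for $R/2\le|x|\le4R$.

Let $\mathcal B'=b$. The first integral $\frac12\psi_z'^2=\mathcal B(\psi_z)-\mathcal B(z)$ gives

$$\mathcal A(z):=\int_{-R}^R(\zeta\mathfrak g)(\psi_z(x))\,dx=\sqrt2\int_z^r\frac{(\zeta\mathfrak g)(y)}{\sqrt{\mathcal B(y)-\mathcal B(z)}}\,dy.$$

By Fubini's theorem,

$$\int_y^r\frac{\mathcal A(z)\,b(z)}{\sqrt{\mathcal B(z)-\mathcal B(y)}}\,dz=\sqrt2\,\pi\int_y^r\zeta\mathfrak g.$$

Use $\mathcal B(z)$ as the integration variable on the left. The identity

$$\int_{\mathbb R}\big|(s-s_1)_+^{-1/2}-(s-s_2)_+^{-1/2}\big|\,ds=4|s_1-s_2|^{1/2}$$

then shows that

$$H\le C\sup_{|z|\le r}|\mathcal A(z)|.\tag{4.6}$$

If $h=0$, estimate (4.3) with $\chi=\zeta(\psi_z)$ gives $|\mathcal A(z)|\le C\epsilon$.

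*Step 3: Abel inversion on the lattice.* Let $h>0$. Define an even continuous function $Y$ of a *real* variable by

$$Y(x)=z+\tfrac12b(z)x^2\quad(|x|\le h),\qquad \Delta_hY(x)=b(Y(x))\quad\text{for all }x.$$

The two conditions agree at $x=0$, and the recursion extends $Y$ to $|x|\le7R/2$. It is piecewise $C^1$. For this definition, extend $b$ to $\mathbb R$ with bounded $C^3$ norm. The estimates below show that $|Y|\le r_0$ for small $h$, so the extension plays no role.

Put $e=Y-\psi_z$ and $\tau=\Delta_h\psi_z-\psi_z''$. Since $\psi_z\in C^5$, we have $|\tau|+|\tau'|\le Ch^2$. On $[-h,h]$, Taylor's formula gives $|e|\le Cx^4$ and $|e'|\le C|x|^3$. Moreover, almost everywhere,

$$\Delta_he=b(Y)-b(\psi_z)-\tau,\qquad \Delta_he'=b'(Y)e'+\big(b'(Y)-b'(\psi_z)\big)\psi_z'-\tau'.$$

Apply the discrete Gronwall inequality on each lattice $x_0+h\mathbb N$ with $-h<x_0<0$. The first equation gives $|e|\le Ch^2$. The second then gives $|De'|\le Ch^2$. Summation and integration yield

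$$|e'(x)|\le Ch^2|x|,\qquad |e(x)|\le Ch^2x^2.\tag{4.7}$$

On $[0,R]$, write $Y(x)=\psi_z(\Xi(x))$ with $\Xi\ge0$. Since $|\psi_z(\Xi)-\psi_z(x)|\ge\frac14|\Xi^2-x^2|$, estimate (4.7) gives $|\Xi-x|\le Ch^2x$. The identity $\psi_z'(\Xi)\Xi'=Y'$ then gives $|\Xi'-1|\le Ch^2$. Changing variables, we obtain

$$\Big|\int_{-R}^R(\zeta\mathfrak g)(Y)\,dx-\mathcal A(z)\Big|\le Ch^2\|g\|_\infty.$$

For each $\alpha\in[0,h)$, the restriction of $Y(\cdot+\alpha)$ to $h\mathbb Z$ defines an arc. The function $\chi=\zeta(Y(\cdot+\alpha))$ has bounded second differences. For small $h$, it is supported in $[-3R/4,3R/4]$. Apply (4.3) and average over $\alpha$. This turns the nodal sum exactly into $\int_{-R}^R(\zeta\mathfrak g)(Y)\,dx$. With (4.6), we conclude that

$$H\le C\big(\epsilon+h^2\|g\|_\infty\big).\tag{4.8}$$

By Step 2, this also holds for $h=0$.

*Step 4: isolating one node.* Let $h>0$. For $|\sigma|\le R$, let $\psi^\sigma$ solve $\Delta_h\psi^\sigma=b(\psi^\sigma)$ on the lattice, with

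$$\psi^\sigma(0)=0,\qquad \psi^\sigma(\pm h)=\pm\sigma h+h^2/2.$$

Then $|\psi^\sigma(x)-\sigma x|\le\frac34x^2$, so $\psi^\sigma$ defines an arc. For $|x|\le R/100$, it satisfies $|\psi^\sigma(x)|\le\min\{r/2,2R|x|\}$.

Denote derivatives in $\sigma$ by dots. They satisfy

$$\Delta_h\dot\psi=b'(\psi)\dot\psi,\qquad \Delta_h\ddot\psi=b'(\psi)\ddot\psi+b''(\psi)\dot\psi^2.$$

At the nodes $0,\pm h$, we have $\dot\psi=x$ and $\ddot\psi=0$. Since $\Lambda R^2\le1/64$, induction over the nodes gives

$$|\dot\psi(x)-x|\le|x|/2,\qquad |\ddot\psi(x)|\le Cx^2\qquad(|x|\le R).$$

For $0<|x|\le R/100$, we also have $|\Gamma(\psi^\sigma(x))|\le CH|x|^{1/2}$. Integration by parts therefore yields

$$\Big|\int_{-R}^R\mathfrak g(\psi^\sigma(x))\,d\sigma\Big|=\Big|\int_{-R}^R\frac{\partial_\sigma\Gamma(\psi^\sigma(x))}{\dot\psi(x)}\,d\sigma\Big|\le CH|x|^{-1/2}.$$

Use (4.3) with a fixed smooth $\chi$ supported in $[-R/100,R/100]$ and satisfying $\chi(0)=1$. Average over $\sigma$. The node $x=0$ contributes $hg(z_0)$ for every $\sigma$. Thus

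$$h|g(z_0)|\le C\epsilon+CH\,h\sum_{x\in h\mathbb Z,\ 0<|x|\le R/100}|x|^{-1/2}\le C(\epsilon+H).$$

Insert (4.8), use (4.5) at the zeros of $F'$, and take the supremum over $z_0$. This gives $h\|g\|_\infty\le C\epsilon+Ch^2\|g\|_\infty$. For small $h_0$, the last term is absorbed. We obtain

$$h\|g\|_\infty\le C\epsilon,\qquad H\le C\epsilon.$$

*Step 5: the whole interval.* Let $c_1=r/(2a)$, so that $c_1L<1$. In the original variable, $H\le C\epsilon$ implies

$$|G(z)-G(z_0)|\le C\epsilon\,|F'(z_0)|^{1/2}|z-z_0|^{1/2}\qquad\text{if }|z-z_0|\le c_1|F'(z_0)|.\tag{4.9}$$

Within a component of $\{F'\ne0\}$, move by steps $z_{n+1}=z_n\pm c_1|F'(z_n)|$. These steps stay in the component and converge to its endpoints. By (4.9), each full step changes $G$ by at most $C\epsilon|z_{n+1}-z_n|$.

Hence the increment of $G$ across a whole component is at most $C\epsilon$ times its length. Across a subinterval of length $l$, it is at most $C\epsilon(l+\sqrt l)$.

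Any interval consists of whole components, at most two partial components, and zeros of $F'$. On the zeros, (4.5) applies. Summation gives $[G]_{1/2}\le C\epsilon$. ∎

**Remark 4.1 (An a posteriori test).** The roles of the two energies may be assigned either way. If $F$ is the learned energy, its probes can be computed without knowing the truth. Take $X=\Phi^F$, and let $\widetilde X$ be the true flow. Then (4.4) bounds the inference error by the observed windowed residual plus the noise. If the learned energy is exact, the proof of Lemma 4.2 gives $\mathcal R\le C\Delta t\,e^{-\gamma R}$. Thus the algebraic freezing defect in (1.2) does not appear.

## 5. Optimal rates

### 5.1. Matching lower and upper bounds

For an integer $k\ge1$, define

$$\omega_k(\delta,h)=\min\big\{\delta^{2k/(2k+1)},\ \delta/h\big\},\qquad \delta/0:=\infty.$$

Given $F$ and $M>0$, let

$$\mathcal F_k=\big\{F+G:\ G\in C^{k+1},\ G'(\pm1)=0,\ \|G'\|_{C^k}\le M\big\}.$$

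We take $L=\|F''\|_\infty+M$. The case $k=1$ is the bounded-curvature setting of [8].

**Theorem 5.1 (Optimal noise and mesh dependence).** *Let $F\in C^5([-1,1])$ be nonconstant, with $F'(\pm1)=0$. There are $c,C,\delta_0>0$, depending only on $F,k,M,a,d,T$, such that the following statements hold for $0<\delta\le\delta_0$.*

*(a) For every $h$, there is $\widetilde F\in\mathcal F_k$ with*

$$\boxed{\mathfrak D(\widetilde F,F)\le\delta,\qquad \|\widetilde F'-F'\|_\infty\ge c\,\omega_k(\delta,h).}$$

*(b) Suppose that $h\log(1/\delta)\le R$, and set $\Delta t=R^2/(a\log^2(1/\delta))$. If $\widetilde F\in\mathcal F_k$ satisfies $\|S_{\Delta t}^{\widetilde F}v-S_{\Delta t}^Fv\|_h\le\delta$ for every probe $v$ of $F$, then*

$$\boxed{\|\widetilde F'-F'\|_\infty\le C\,\omega_k\big(\delta\log^2(1/\delta),h\big),\qquad [\widetilde F-F]_{1/2}\le C\delta\log^2(1/\delta).}$$

*Proof.* (a) Choose a compact interval $J\subset(-1,1)$ of positive length on which $F'\ne0$, and let $z_0$ be its midpoint. Fix $\psi\in C_c^\infty(-1,1)$ with $\|\psi\|_\infty=1$. Set

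$$g(z)=A\,\psi\Big(\frac{z-z_0}\eta\Big),\qquad \eta=\big(A\|\psi\|_{C^k}/M\big)^{1/k}.$$

For small $A$, this function is supported in $J$ and satisfies $\|g\|_{C^k}\le M$. Also $\|G\|_\infty\le2A\eta$ and $\|g'\|_{L^1}\le CA$. Theorem 3.3 gives

$$\mathfrak D(F+G,F)\le CA(\sqrt\eta+h)\le C\big(A^{(2k+1)/(2k)}+Ah\big).$$

The choice $A=c\,\omega_k(\delta,h)$, with small $c$, proves (a).

(b) For small $\delta_0$, the hypotheses of Theorem 4.3 hold. Since $e^{-\gamma R}=\delta$, we have $\epsilon\le C\delta\log^2(1/\delta)$. This proves the energy bound and $h\|g\|_\infty\le C\epsilon$.

Choose $K\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,k-1$. For $0<\eta\le1$, choose the sign so that $z\pm\eta\in[-1,1]$. Taylor's formula shows that $\int K(y)g(z\pm\eta y)\,dy$ differs from $g(z)$ by at most $CM\eta^k$. Integration by parts bounds the same integral by $C[G]_{1/2}\eta^{-1/2}$. Hence

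$$\|g\|_\infty\le C\big([G]_{1/2}\,\eta^{-1/2}+M\eta^k\big).\tag{5.1}$$

Taking $\eta=(\delta\log^2(1/\delta))^{2/(2k+1)}$ completes the proof. ∎

**Remark 5.1 (Conditioning).** Let $k=1$. By (a), no mesh-uniform Hölder estimate can have an exponent larger than $2/3$. Likewise, any linear estimate $\|g\|_\infty\le K_h\mathfrak D$ must have $K_h\ge c/h$. Part (b) attains both limits up to logarithms in its stated range. The two regimes meet at $\delta=h^3$.

### 5.2. Consequences for learning methods and rollouts

Consider methods that may request $S_t^Fv$ for arbitrarily many states $v$ and times $t\le T$, chosen adaptively. Let

$$\mathcal C_k=\{F\in C^{k+1}:F'(\pm1)=0,\ \|F'\|_{C^k}\le M\}.$$

**Corollary 5.2 (Minimax error).** *Let $\delta$ be sufficiently small.*

*(i) If each answer has an error of at most $\delta$ in the maximum norm, every method has worst-case force error at least $c\,\omega_k(\delta,h)$ on $\mathcal C_k$.*

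*(ii) Suppose that $h\log(1/\delta)\le R$, and that either $h=0$ or $k\ge3$. In the same model, a method using finitely many state pairs has worst-case force error at most $C\omega_k(\delta\log^2(1/\delta),h)$.*

*(iii) Suppose instead that a method observes $n$ point values with independent $N(0,\sigma^2)$ errors, where $\sigma/\sqrt n=\delta$. For some $F\in\mathcal C_k$, its force error is at least $c\,\omega_k(\delta,h)$ with probability at least $1/4$.*

*Proof.* Apply Theorem 5.1(a), with $M/2$ in place of $M$, to a smooth nonconstant $F\in\mathcal C_k$ with $\|F'\|_{C^k}\le M/2$. In (i), the exact answers for $F$ are valid answers for both energies.

In (iii), the Kullback–Leibler divergence between the two laws is at most $n\delta^2/(2\sigma^2)=1/2$. This also holds for adaptive choices, by the chain rule. Le Cam's two-point argument [18, Chapter 2] gives the claim.

For (ii), take $L=M$. The probes of all members of $\mathcal C_k$ are uniformly Lipschitz, so they have a finite $\delta$-net of states in the maximum norm. Observe the flow from this net at the time $\Delta t$ of Theorem 5.1(b). Return any member of $\mathcal C_k$ consistent with the answers. The flows are uniformly Lipschitz in the initial state, so $\mathcal R\le C\delta$. Theorem 4.3 and (5.1) finish the proof. ∎

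**Corollary 5.3 (Flows measure the $C^{1/2}$ energy error).** *Let $h=0$, and assume the hypotheses of Theorem 3.3. If $H=[G]_{1/2}>0$ is sufficiently small, then*

$$\boxed{\frac{cH}{\log^2(1/H)}\le\mathfrak D(F+G,F)\le CH\log(1/H).}$$

*The constants depend only on $F,J,a,d,T,L$.*

*Proof.* For the lower bound, choose $\Delta t$ in (4.4) so that $Ce^{-\gamma R}=H/2$.

For the upper bound, extend $g$ by zero and let $G_\eta$ be a standard mollification of $G$ at scale $\eta$. Fix $\eta_0$ so that $F'\ne0$ on the closed $\eta_0$-neighborhood of $J$. For $\eta\le\eta_0$,

$$\|G_{\eta/2}-G_\eta\|_\infty\le CH\eta^{1/2},\qquad \|G_{\eta/2}'-G_\eta'\|_\infty\le CH\eta^{-1/2}.$$

Each such difference has $\mathcal N_0\le CH$, as does $G_{\eta_0}$. Apply (3.3) to these pieces for dyadic $\eta$ down to $\eta\asymp H$. There are $O(\log(1/H))$ pieces. The remainder satisfies $\|g-G_\eta'\|_\infty\le CH$. Since $\mathcal I_g$ is linear in $g$, the bound follows. ∎

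In this setting, the force error in the rollout bound of [8] can therefore overestimate the effect of inference by a power. The example in Theorem 5.1(a), with $k=1$ and $h=0$, has force error of order $\delta^{2/3}$. Yet it changes every trajectory on $[0,T]$ by at most $\delta$.

### 5.3. Removing the logarithm when the period is free

The logarithm in Theorem 5.1(b) comes from cutting off the arcs. For the quartic potential, the cutoff can be avoided if the period may also be chosen.

Let $h=0$ and $F(z)=(1-z^2)^2/4$. For $0<z<1$, let $\phi_z$ be the periodic solution of $a\phi''=F'(\phi)$ with maximum $\phi_z(0)=z$.

**Proposition 5.4 (Exact rate at any sampling interval).** *Fix $\Delta t\in(0,T]$ and a compact interval $J\subset(0,1)$ of positive length. There is a compact $J'\subset(0,1)$ such that, for small $\delta$, every $\widetilde F\in\mathcal F_k$ with*

$$\sup_{z\in J'}\|S_{\Delta t}^{\widetilde F}\phi_z-\phi_z\|_\infty\le\delta$$

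*satisfies $\|\widetilde F'-F'\|_{L^\infty(J)}\le C\delta^{2k/(2k+1)}$. Here $C$ may depend on $\Delta t$ and $J$. This order cannot be improved even if all periodic initial states, of all periods, are observed on $[0,T]$.*

*Proof.* The last assertion follows from the proof of Theorem 5.1(a), since the constant in Theorem 3.3 is independent of the period.

For $z_0\in J$, the arcs used in Step 2 of Theorem 4.3 are pieces of the profiles $\phi_z$, with $z$ in a compact $J'\subset(0,1)$. Their periods are bounded above and below. Let $u(t)=S_t^{\widetilde F}\phi_z$. Write $\|\cdot\|$ for the $L^2$ norm over one period, and put

$$\mathcal E[u]=\int\Big(\frac a2u_x^2+\widetilde F(u)\Big)dx.$$

We use the self-contraction argument for convex gradient flows [6], in its semiconvex form. Since $\widetilde F''\ge-L$,

$$\frac12\frac d{dt}\|u(t)-u(\Delta t)\|^2\le\mathcal E[u(\Delta t)]-\mathcal E[u(t)]+\frac L2\|u(t)-u(\Delta t)\|^2.$$

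The energy difference is nonpositive for $t\le\Delta t$. Gronwall's inequality therefore shows that $w=u-\phi_z$ satisfies $\|w(t)\|\le C\delta$ throughout $[0,\Delta t]$.

Now test

$$w_t=aw_{xx}-\big[\widetilde F'(u)-\widetilde F'(\phi_z)\big]-g(\phi_z)$$

against $\chi$ and integrate in time. This proves (4.3) for these arcs, with $\epsilon=C\delta$. Step 2 of Theorem 4.3 and a finite covering of $J$ give $[G]_{1/2}\le C\delta$ on $J$. Interpolation on $J$, as in (5.1), completes the proof. ∎

## 6. Conclusions and extensions

With a known diffusion coefficient and freely chosen initial states, recovering the force from trajectories loses half a derivative. Near a nonconstant smooth energy, and under a curvature bound, no experiment on a fixed time interval can achieve a force error below order $\min\{\delta^{2/3},\delta/h\}$. Locally stationary states attain this order up to logarithms when $h\log(1/\delta)$ is small and $\Delta t\asymp\log^{-2}(1/\delta)$.

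Several questions remain. We have not determined the correct logarithmic factor on a fixed torus, or the behavior for $\delta<e^{-R/h}$. On a grid, the stability estimate needs one of the two energies to be $C^4$, so the global minimax upper bound is open there for $k=1,2$. The number of probes has not been optimized, and we do not track the dependence of the constants on $a$ or $T$.
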